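# A Short Proof of the Best-Carrier Theorem for Energy-Efficient Power Control in Multi-Carrier CDMA Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the best-carrier theorem of Meshkati, Chiang, Poor and Schwartz. The theorem concerns a linear receiver and a differentiable S-shaped packet success function. It says that, with the other users' powers fixed, a user maximizes its bits per Joule by using one strongest carrier, at a target signal-to-interference-plus-noise ratio (SINR) or at full power if the target is out of reach. The earlier proof quotes a separate analysis of sigmoidal functions. Here that analysis is replaced by one tangent inequality, which settles the power-limited case and, for a strictly S-shaped function, the uniqueness of the target. One more inequality then treats all carriers at once. It is also shown that the original rule for breaking ties must be amended when every carrier requires full power.

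## I. Introduction

A battery-powered terminal is naturally judged by the number of bits it delivers per Joule. In [2] and [3], this quantity is taken as the utility in a power control game on one carrier. A user's problem is then to maximize $f(\gamma)/\gamma$, where $\gamma$ is its SINR and $f$ is the packet success rate. In [4], Rodriguez shows by geometric arguments that this ratio is quasiconcave and has a unique maximizer when $f$ is a continuously differentiable sigmoid. In [5], the game is extended from the matched filter to other linear receivers.

With several carriers, a user chooses a vector of powers and the utility is no longer quasiconcave. Nevertheless, Meshkati, Chiang, Poor and Schwartz show in [1, Proposition 1] that a single best carrier suffices. We call this the best-carrier theorem. The equilibrium analysis and the distributed algorithm of [1] both rest on it. Its matched-filter case appears earlier in [6]. Later works such as [7] and [8] quote the theorem without a new proof and refer to a separate source for the target SINR. The proofs in [1] and [6] are the only ones we know.

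The proof in [1] optimizes each carrier separately, compares the optima, and adds the resulting inequalities. It takes the existence and uniqueness of the target from [4] and a property of linear receivers from [5]. It states without argument that full power is optimal when the target is out of reach. How much of this is needed? Can a complete proof, including the quoted facts, be made short?

In this work, we reverse the order of the argument. We define the target as a maximizer of $f(\gamma)/\gamma$, so that no equation has to be solved. Comparing this maximizer with an arbitrary point gives inequality (2) below, from which monotonicity and uniqueness both follow. Working with SINRs then leaves one scalar problem common to all carriers, and the theorem becomes the single line (6).

The ingredients are elementary and have precedents. Adding linear bounds over the carriers is the idea of [1] and [6], and bounding a ratio by a linear inequality is standard in fractional programming [9], [10]. Inequality (2) is the usual argument for pseudoconcavity of a concave-over-linear ratio (see [10]), with one point fixed at the maximizer. Our contribution is the resulting proof, which uses no result beyond first-year calculus.

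Section II treats one carrier, and Section III describes the multi-carrier game. The theorem is proved in Section IV. Section V recovers from it the equilibrium conditions of [1], and Section VI concludes.

## II. The Target SINR in Single-Carrier Networks

As in [1], the efficiency function $f:[0,\infty)\to[0,1]$ is continuous and increasing, with $f(0)=0$ and $f(\infty)=1$. It is *S-shaped*: for some $a>0$, it is convex on $[0,a]$ and concave on $[a,\infty)$. Since the theorem involves $f'$, we take $f$ to be differentiable on $(0,\infty)$. These assumptions hold throughout.

We call $f$ *strictly* S-shaped if the convexity and the concavity are strict. An example is the function $(1-e^{-\gamma})^M$ used in [1], with $M\ge2$ and $a=\ln M$. For $x>0$, write
$$\phi(x)=\frac{f(x)}{x},\qquad\text{so that}\qquad x\,\phi'(x)=f'(x)-\phi(x).$$

**Lemma 1**: The function $\phi$ has a global maximizer $\gamma^*>0$ and is nondecreasing on $(0,\gamma^*]$. The point $\gamma^*$ solves $f(\gamma)=\gamma f'(\gamma)$. If $f$ is strictly S-shaped, it is the only positive solution.

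*Proof*: Convexity and $f(0)=0$ give
$$\phi(x)\le f'(x)\qquad\text{for }0<x\le a.\tag{1}$$
Thus $\phi$ is nondecreasing on $(0,a]$. It is also continuous, and $0\le\phi(x)\le1/x$. Hence it has a global maximizer $\gamma^*\ge a$, and $\phi'(\gamma^*)=0$ is the stated equation. Now
$$\phi(x)\,(\gamma^*-x)\;\le\;f(\gamma^*)-f(x)\;\le\;f'(x)\,(\gamma^*-x)\qquad\text{for }x\ge a.\tag{2}$$
The left inequality says that $\phi(x)\le\phi(\gamma^*)$, and the right one is concavity. By (1) and (2), $\phi\le f'$ on $(0,\gamma^*)$, so $\phi$ is nondecreasing up to $\gamma^*$. If $f$ is strictly S-shaped, then (1) is strict, and so is the right inequality in (2) for $x\ne\gamma^*$. Hence $\phi(x)\ne f'(x)$ for every $x\ne\gamma^*$. $\Box$

The statement in [1] presupposes that the positive solution is unique. Whenever that holds, the solution is the $\gamma^*$ of Lemma 1, so no case of the original is lost.

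Uniqueness does need some hypothesis beyond weak convexity and concavity. If $f(x)=x/2$ on $[0,1]$ and $f(x)=1-1/(2x)$ afterwards, every point of $(0,1]$ is a solution. Lemma 1 and Proposition 1 below cover such functions as well.

## III. The Power Control Game with Several Carriers

There are $K$ users and $D$ non-interfering carriers, each with processing gain $N$. The signal received on carrier $\ell$ is
$$\mathbf r_\ell=\sum_{j=1}^K\sqrt{p_{j\ell}h_{j\ell}}\;b_{j\ell}\,\mathbf s_j+\mathbf w_\ell .$$
Here $p_{j\ell}$ is a transmit power, $h_{j\ell}>0$ is a path gain, and $\mathbf s_j\in\mathbb R^N$ is a unit-norm spreading sequence. The bits $b_{j\ell}=\pm1$ are independent and equiprobable. The noise $\mathbf w_\ell$ is independent of them and has covariance $\sigma^2\mathbf I$, with $\sigma^2>0$.

User $k$ chooses $\mathbf p_k\in[0,P_{\max}]^D$, where $0<P_{\max}\le\infty$ and all powers are finite. Up to a positive constant set by its rate and packet format, its utility is
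$$u_k=\frac{\sum_{\ell=1}^D f(\gamma_{k\ell})}{\sum_{\ell=1}^D p_{k\ell}},\tag{3}$$
with $u_k=0$ when $\mathbf p_k=\mathbf 0$. Here $\gamma_{k\ell}$ is its output SINR on carrier $\ell$.

A *linear receiver* applies to $\mathbf r_\ell$ a filter $\mathbf c\ne\mathbf 0$ whose direction does not depend on user $k$'s own powers. Let $\mathbf C=\sigma^2\mathbf I+\sum_{j\ne k}p_{j\ell}h_{j\ell}\mathbf s_j\mathbf s_j^T$. Dividing the output signal power by the output interference-plus-noise power gives
$$\gamma_{k\ell}=\hat h_{k\ell}\,p_{k\ell},\qquad \hat h_{k\ell}=\frac{h_{k\ell}\,(\mathbf c^T\mathbf s_k)^2}{\mathbf c^T\mathbf C\,\mathbf c}.\tag{4}$$
The *effective gain* $\hat h_{k\ell}$ does not depend on $\mathbf p_k$.

The three receivers of [1] are of this kind, as is well known [11]. The matched filter and the decorrelator depend only on the spreading sequences. The minimum-mean-square-error filter is a multiple of
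$$(\mathbf C+p_{k\ell}h_{k\ell}\mathbf s_k\mathbf s_k^T)^{-1}\mathbf s_k=\frac{\mathbf C^{-1}\mathbf s_k}{1+p_{k\ell}h_{k\ell}\,\mathbf s_k^T\mathbf C^{-1}\mathbf s_k},$$
so its direction is that of $\mathbf C^{-1}\mathbf s_k$.

Only the proportionality in (4) is used below. It is equivalent to the property $p\,\partial\gamma/\partial p=\gamma$ on which [1] relies. If all of a user's effective gains vanish, its utility is identically zero, and we set this trivial case aside.

## IV. Best Responses in the Multi-Carrier Game

Fix the powers of all users other than $k$, and define
$$H=\max_\ell\hat h_{k\ell}>0,\qquad \bar\gamma=\min\{\gamma^*,\,HP_{\max}\}.$$
We call carrier $\ell$ *strongest* if $\hat h_{k\ell}=H$.

**Proposition 1** (best-carrier theorem): Let $f$ and $\gamma^*$ be as in Section II. For any linear receiver and any strongest carrier $L_k$, the utility (3) is maximized by
$$p_{k\ell}=\begin{cases}\bar\gamma/H=\min\{\gamma^*/H,\,P_{\max}\}&\text{for }\ell=L_k,\\[2pt]0&\text{for }\ell\ne L_k.\end{cases}\tag{5}$$

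*Proof*: Every feasible SINR lies in $[0,HP_{\max}]$. By Lemma 1, $f(x)\le\phi(\bar\gamma)\,x$ on this interval. Therefore
$$\sum_\ell f(\gamma_{k\ell})\;\le\;\phi(\bar\gamma)\sum_\ell\hat h_{k\ell}\,p_{k\ell}\;\le\;\phi(\bar\gamma)\,H\sum_\ell p_{k\ell}.\tag{6}$$
Thus $u_k\le\phi(\bar\gamma)H$, and the vector (5) gives equality. $\Box$

In [1], the best carrier is described as one that minimizes
$$p^*_{k\ell}=\min\{\gamma^*/\hat h_{k\ell},\,P_{\max}\},$$
where we read $\gamma^*/0$ as $\infty$. This quantity is nonincreasing in $\hat h_{k\ell}$. Hence a strongest carrier always minimizes it, and (5) is the vector of [1, Proposition 1]. If the minimum is below $P_{\max}$, the minimizers are exactly the strongest carriers.

If the minimum equals $P_{\max}$, all carriers tie. The proof in [1] permits any choice among tied carriers, and in this case that permission is incorrect. Take $f$ strictly increasing, $D=2$ and $0<\hat h_{k1}<\hat h_{k2}<\gamma^*/P_{\max}$. Then $p^*_{k1}=p^*_{k2}=P_{\max}$, but
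$$\frac{f(\hat h_{k1}P_{\max})}{P_{\max}}<\frac{f(\hat h_{k2}P_{\max})}{P_{\max}}.$$
The tie should be broken by effective gain, as in Proposition 1. This is the rule stated for the matched filter in [6].

The equality case of (6) describes all best responses, which is what an equilibrium analysis needs.

**Corollary 1**: Suppose that $\gamma^*$ is the only positive solution of $f(\gamma)=\gamma f'(\gamma)$. Then $\mathbf p_k$ maximizes (3) if and only if it puts power $\bar\gamma/H$ on each member of a nonempty set of strongest carriers, and no power elsewhere.

*Proof*: The derivative $\phi'$ vanishes only at $\gamma^*$. So $\phi$ increases strictly on $(0,\gamma^*]$ and has no other global maximizer. Consequently $\phi(\bar\gamma)>0$, and $\bar\gamma$ is the only maximizer of $\phi$ on $(0,HP_{\max}]$. The zero vector is therefore not optimal. A nonzero vector gives equality throughout (6) exactly when every carrier it uses has $\gamma_{k\ell}=\bar\gamma$ and $\hat h_{k\ell}=H$. $\Box$

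We can now say where the saving lies. The summation over carriers in [1] and [6] is already short, and we have kept it. The work that precedes it has been reduced in three ways.

- The appeal to [4] is replaced by (1) and (2). These use no second derivative, no continuity of $f'$, and no study of the monotonicity or limits of $f(x)-xf'(x)$.
- No stationary point has to be shown to be a global maximum, because $\gamma^*$ is one by definition. The optimality of full power, asserted in [1] and [6], follows from the same inequalities that give uniqueness.
- The $D$ single-carrier optima of [1] are neither computed nor compared. One slope $\phi(\bar\gamma)$ serves all carriers, whether or not they can reach the target.

## V. Conditions for Nash Equilibrium

For completeness, we recover the conditions of [1, Proposition 2]. The computation is essentially that of [1], with ties now included. With random spreading, the matched filter is modeled there by
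$$\hat h_{k\ell}=\frac{h_{k\ell}}{\sigma^2+\frac1N\sum_{j\ne k}p_{j\ell}h_{j\ell}}.$$
Define $\Theta_n=\bigl(1-(n-1)\gamma^*/N\bigr)^{-1}$ for $n=0,\dots,K$.

**Proposition 2**: In this model, suppose that $\gamma^*$ is the only positive solution of $f(\gamma)=\gamma f'(\gamma)$, that $P_{\max}=\infty$, and that $N>(K-1)\gamma^*$. Assign one carrier to each user, and let $n(i)$ be the number of users assigned to carrier $i$. There is a Nash equilibrium in which each user transmits only on its assigned carrier if and only if, for every user $k$ with assigned carrier $\ell$,
$$\frac{h_{k\ell}}{h_{ki}}\ge\frac{\Theta_{n(\ell)}}{\Theta_{n(i)}}\,\Theta_0\qquad\text{for all }i\ne\ell.\tag{7}$$
The equilibrium powers are then $p_{k\ell}=\gamma^*\sigma^2\Theta_{n(\ell)}/h_{k\ell}$.

*Proof*: By Corollary 1, such a profile is an equilibrium exactly when each user has SINR $\gamma^*$ and its carrier is strongest. Put $I_i=\sigma^2+\frac1N\sum_jp_{ji}h_{ji}$. A user on carrier $i$ with received power $q$ has SINR $\gamma^*$ exactly when $q=\gamma^*(I_i-q/N)$, that is, when $q=\gamma^*\Theta_0I_i$.

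Substituting this into the definition of $I_i$ gives $\Theta_0I_i=\sigma^2\Theta_{n(i)}$, which also holds when $n(i)=0$. This forces the stated powers. Conversely, those powers are positive and satisfy the SINR equations. At these powers,
$$\hat h_{k\ell}=\frac{h_{k\ell}}{\sigma^2\Theta_{n(\ell)}},\qquad \hat h_{ki}=\frac{h_{ki}}{I_i}=\frac{\Theta_0\,h_{ki}}{\sigma^2\Theta_{n(i)}}\quad\text{for }i\ne\ell.$$
Hence carrier $\ell$ is strongest for user $k$ exactly when (7) holds. $\Box$

## VI. Conclusion

We have proved the best-carrier theorem from first principles for linear receivers and differentiable S-shaped efficiency functions, with or without a power limit. A tangent inequality identifies the lowest line through the origin that lies above $f$ on the feasible range of SINRs. Summing this linear bound over the carriers gives the theorem. The same argument supplies the correct tie rule at full power and, when the target SINR is unique, the full set of best responses.

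## References

[1] F. Meshkati, M. Chiang, H. V. Poor, and S. C. Schwartz, "A game-theoretic approach to energy-efficient power control in multicarrier CDMA systems," *IEEE J. Sel. Areas Commun.*, vol. 24, pp. 1115–1129, 2006. arXiv:cs/0512014.

[2] D. J. Goodman and N. B. Mandayam, "Power control for wireless data," *IEEE Pers. Commun.*, vol. 7, pp. 48–54, 2000.

[3] C. U. Saraydar, N. B. Mandayam, and D. J. Goodman, "Efficient power control via pricing in wireless data networks," *IEEE Trans. Commun.*, vol. 50, pp. 291–303, 2002.

[4] V. Rodriguez, "An analytical foundation for resource management in wireless communication," in *Proc. IEEE GLOBECOM*, 2003, pp. 898–902.

[5] F. Meshkati, H. V. Poor, S. C. Schwartz, and N. B. Mandayam, "An energy-efficient approach to power control and receiver design in wireless data networks," *IEEE Trans. Commun.*, vol. 53, pp. 1885–1894, 2005.

[6] F. Meshkati, M. Chiang, S. C. Schwartz, H. V. Poor, and N. B. Mandayam, "A non-cooperative power control game for multi-carrier CDMA systems," in *Proc. IEEE WCNC*, 2005. arXiv:cs/0501064.

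[7] N. A. Warsi, "Power control in multiuser multicarrier wireless data networks," arXiv:1201.6499, 2012.

[8] M. Haddad, P. Wiecek, O. Habachi, and Y. Hayel, "On the two-user multi-carrier joint channel selection and power control game," arXiv:1408.4178, 2014.

[9] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, pp. 492–498, 1967.

[10] A. Zappone and E. Jorswieck, "Energy efficiency in wireless networks via fractional programming theory," *Found. Trends Commun. Inf. Theory*, vol. 11, pp. 185–396, 2015.

[11] S. Verdú, *Multiuser Detection*. Cambridge University Press, 1998.
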